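# The Cost of Accuracy in Sum-of-Squares Relaxations of Relative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of Bach's sum-of-squares (SOS) relaxation of the Kullback–Leibler divergence in its basic case: $n$ binary variables, affine features, and the moments of the uniform distribution as reference. A grid on the density ratio approximates this relaxation within $\varepsilon$ by a semidefinite program of size $O(n\varepsilon^{-1/2}\log(n/\varepsilon))$. We prove that the exponent $1/2$ is optimal. For $\varepsilon$ at least inverse-polynomial in $n$, any semidefinite program that gives a valid bound from the same moments, and loses at most $\varepsilon$ against the SOS bound, has size at least $\varepsilon^{-1/2}$ up to logarithmic factors. When the input and the accuracy are written in binary, both the relaxation and its log-partition bound are NP-hard to compute. For the log-partition bound, the exponent $1/2$ is also optimal in running time, under the strong exponential time hypothesis. Finally, with the same features, the cheaper quantum relaxation can stay bounded while the SOS relaxation is $(1-o(1))\log n$, asymptotically its largest possible value.

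## 1 Introduction

The relative entropy $D(p\|q)=\sum_x p(x)\log\frac{p(x)}{q(x)}$ often has to be bounded when only a few moments of $p$ and $q$ are known. Bach [1] introduced three convex lower bounds $D^{\rm OPT}\geqslant D^{\rm SOS}\geqslant D^{\rm QT}$ for this purpose. The first is the best possible one. The second replaces non-negativity by sums of squares, and is presented in [1] as computable in polynomial time by semidefinite programming. The third comes from quantum information theory, and needs one eigenvalue decomposition and one semidefinite program (SDP).

The definition of $D^{\rm SOS}$ differs from that of a standard SOS relaxation, because it contains one SOS constraint for *each value of the density ratio*. The algorithm of [1] scans these values on a grid. We ask how much this can be improved, for the two tasks considered there.

1. **Estimating divergences from moments.** Is there a small SDP for $D^{\rm SOS}$, or for any valid bound that is at least as good? The matrix logarithm has SDP approximations whose size grows at most logarithmically with the inverse accuracy [6], so one could hope for the same here.

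2. **Bounding log-partition functions.** By duality, $D^{\rm SOS}$ gives an upper bound on the log-partition function of an Ising model. Its zero-temperature limit is the Goemans–Williamson relaxation, which can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Does this remain true at positive temperature?

**Contributions.** All our results concern the Kullback–Leibler divergence on $\{-1,1\}^n$, with the features $(1,x)$ and uniform reference moments.

- For $\varepsilon\geqslant n^{-\kappa}$ with $\kappa$ fixed, every SDP whose value lies between $D^{\rm SOS}-\varepsilon$ and $D^{\rm OPT}$ has size at least $\varepsilon^{-1/2}$, up to logarithmic factors (Theorem 2). This is unconditional. A grid matches it up to a factor $n$ and logarithms (Theorem 1).
- With binary input, it is NP-hard to compute $D^{\rm SOS}$ or its log-partition bound. Under the strong exponential time hypothesis (SETH), the latter has no algorithm with running time $\varepsilon^{-1/2+\delta}$ times a polynomial in the input size (Theorem 3). The polynomial-time statement of [1] thus holds here with respect to $1/\varepsilon$, but not with respect to $\log(1/\varepsilon)$ unless P = NP.
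- We can have $D^{\rm QT}\leqslant 3.1$ and $D^{\rm SOS}\sim\log n$ on the same moments. Even after optimizing over moment extensions to polynomially many features, the quantum bound does not dominate $D^{\rm SOS}$ (Theorem 4).

All of these follow from one construction, given in Section 4. It shows that $D^{\rm SOS}$ and $D^{\rm OPT}$ both contain the problem of bounding a logarithm from below by affine functions, over an arbitrary polytope.

**Related work.** Beyler and Bach [3] developed algorithms and hierarchies for the quantum bound on the hypercube, and Bach [2] gave a further closed-form bound. We know of no earlier lower bound on the cost of $D^{\rm SOS}$.

A single concave direction is known to make minimization over a polytope NP-hard [16, 17], and a grid of size $\varepsilon^{-1/2}$ is the classical remedy [19]. Our use of digits at separated scales follows Matsui [16]. The difficulty here is that we cannot choose the feasible set or the reference moments: they are the correlation matrices and the identity. To cover every bound below $D^{\rm OPT}$, we must also realize the hard instances by actual pairs of distributions.

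For SDP sizes we use the method of Lee, Raghavendra and Steurer [15]. Their pattern matrices for quadratic functions give about the fourth root of the number of rows (see also [8]), and exponential lower bounds for SDP relaxations have since been proved [12, 20]. To reach the exponent $1/2$ we need a bound nearly linear in the number of rows, of the kind obtained for linear programs in [13]. We prove the version we need in Appendices A and B.

## 2 Review of the relaxations

Let $d=n+1$ and $\varphi(x)=(1,x_1,\dots,x_n)$, with coordinates numbered from $0$. We write $\Sigma_p=\mathbb E_p[\varphi\varphi^\top]$. These matrices are $d$ times those of [1], where features have unit norm. The uniform distribution has moment matrix $I$. This is our reference matrix throughout, and we drop it from the notation.

Let $\widehat{\mathcal K}$ be the set of positive semidefinite (PSD) $d\times d$ matrices with unit diagonal, and $\widehat{\mathcal C}$ the cone it generates. Every affine function on $\widehat{\mathcal K}$ can be written $\Sigma\mapsto{\rm tr}[M\Sigma]$, which extends it linearly to $\widehat{\mathcal C}$.

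**Divergences.** For $A\in\widehat{\mathcal K}$, the first two bounds of [1] are
$$D^{\rm OPT}(A)=\inf\{D(p\|q):\ \Sigma_p=A,\ \Sigma_q=I\},$$
$$D^{\rm SOS}(A)=\sup\big\{v(A)+1-s(I):\ v,s\text{ affine},\ e^{v}\leqslant s\text{ on }\widehat{\mathcal K}\big\}.\tag{1}$$
In [1, Section 6], the constraint reads $r\,{\rm tr}[M\Sigma]+{\rm tr}[N\Sigma]\leqslant r\log r-r+1$ for all $r\geqslant0$ and $\Sigma\in\widehat{\mathcal K}$. We obtain Eq. (1) by optimizing over $r$, with $v={\rm tr}[M\,\cdot\,]$ and $s=1-{\rm tr}[N\,\cdot\,]$.

Since $dI-\Sigma\in\widehat{\mathcal C}$ for $\Sigma\in\widehat{\mathcal K}$, any affine function $s$ that is non-negative on $\widehat{\mathcal K}$ satisfies
$$s(\Sigma)\leqslant d\,s(I).\tag{2}$$
In particular, $0\leqslant D^{\rm SOS}\leqslant\log d$.

**Log-partition functions.** Let $C^{\rm SOS}(H)=\sup_{A\in\widehat{\mathcal K}}{\rm tr}[HA]-D^{\rm SOS}(A)$, and define $C^{\rm OPT}$ in the same way. For uniform $x$, we have
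$$\log\mathbb E\,e^{\varphi(x)^\top H\varphi(x)}\leqslant C^{\rm OPT}(H)\leqslant C^{\rm SOS}(H).$$
We denote by $\langle H\rangle$ the bit size of a rational matrix $H$.

**Semidefinite substitutes.** Consider a set $\mathcal E\subset\widehat{\mathcal K}\times\mathbb R$ which is an affine image of $\{z:\mathcal L(z)\succcurlyeq0\}$, where $\mathcal L$ is an affine map into symmetric matrices of order $R\geqslant 1$. Let $\widetilde D(A)=\inf\{t:(A,t)\in\mathcal E\}$. We call $\widetilde D$ an *$\varepsilon$-substitute of size $R$* if
$$D^{\rm SOS}-\varepsilon\leqslant\widetilde D\leqslant D^{\rm OPT}\quad\text{on }\widehat{\mathcal K}.$$
The second inequality says exactly that $\widetilde D$ is a valid lower bound given the moments. The orders of several matrix inequalities are added, linear equations are free, and the coefficients may be arbitrary real numbers.

## 3 Upper bounds based on a grid

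**Theorem 1.** *For $0<\varepsilon\leqslant1/2$, there is an $\varepsilon$-substitute of size $O(d\,\varepsilon^{-1/2}\log(d/\varepsilon))$. For rational $H$, the value $C^{\rm SOS}(H)$ can be computed within $\varepsilon$ in time $\varepsilon^{-1/2}\,{\rm poly}(\langle H\rangle,\log(1/\varepsilon))$.*

*Proof.* We may assume that $\varepsilon$ is a power of $1/2$. Choose rationals $1/(16d^2)=t_1<\dots<t_J=2/\varepsilon$, each with $O(\log(d/\varepsilon))$ bits, such that $t_{j+1}\leqslant e^{\sqrt\varepsilon}t_j$ and $J=O(\varepsilon^{-1/2}\log(d/\varepsilon))$. Define
$$D^{\rm grid}(A)=\min\Big\{-\sum_j(A_j)_{00}\log t_j:\ A_j\in\widehat{\mathcal C},\ \sum_jA_j=A,\ \sum_jt_jA_j\preccurlyeq I\Big\}.$$
This SDP has size $(J+1)d$. Its dual is strictly feasible, and maximizes $v(A)+1-s(I)$ subject to
$$s\geqslant0\quad\text{and}\quad v\leqslant t_js-1-\log t_j\ \text{ for all }j,\qquad\text{on }\widehat{\mathcal K}.$$
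Since $\log s\leqslant ts-1-\log t$, we get $D^{\rm SOS}\leqslant D^{\rm grid}$.

Conversely, take a dual feasible pair with non-negative value. The constraint for $j=1$ and Eq. (2) give $s(I)\leqslant2\log(1/t_1)$, and then $s\leqslant1/t_1$ on $\widehat{\mathcal K}$. Fix $\Sigma$ and let $s'=\max\{s(\Sigma),\varepsilon/2\}$. There is $j$ such that $t_js'=e^u$ with $u\in[-\sqrt\varepsilon,0]$. Thus
$$v(\Sigma)\leqslant\log s'+e^u-1-u\leqslant\log(s(\Sigma)+\varepsilon/2)+\varepsilon/2.$$
The pair $(v-\varepsilon/2,s+\varepsilon/2)$ is therefore feasible in Eq. (1), and $D^{\rm grid}\leqslant D^{\rm SOS}+\varepsilon$. The substitute is $D^{\rm grid}-\varepsilon$.

For the second claim, we dualize only the constraint $\sum_jt_jA_j\preccurlyeq I$, which is strictly feasible. The conjugate of $D^{\rm grid}$ at $H$ is then
$$\min_{S\succcurlyeq0}\ {\rm tr}\,S+\max_j\max_{\Sigma\in\widehat{\mathcal K}}\big\{{\rm tr}[(H-t_jS)\Sigma]+\log t_j\big\}.$$
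Comparing the term $j=1$ with the value at $S=0$, we may impose ${\rm tr}\,S\leqslant2\log(t_J/t_1)$. The ellipsoid method [10, Section 4.3] minimizes this convex function with ${\rm poly}(\langle H\rangle,\log(1/\varepsilon))$ approximate evaluations. Each evaluation consists of $J$ linear maximizations over $\widehat{\mathcal K}$. Running this with $\varepsilon/2$ proves the claim. ∎

## 4 Embedding polytopes in the relative entropy

We go from exact cover problems to general polytopes, and then to one specific polytope.

### 4.1 Exact covers

Let $\mathcal S$ be a list of subsets of a finite set $G$, in which each $g\in G$ has *degree* $\delta_g\geqslant1$ (the number of sets containing it). We assume that the polytope
$$P=\Big\{y\in\mathbb R_+^G:\ \sum_{g\in S}y_g=1\ \text{ for all }S\in\mathcal S\Big\}$$
is not empty. Let $U_1,\dots,U_L\in\{-1,1\}^L$ be the columns of a Hadamard matrix. We give each $g$ a color in $\{1,\dots,L\}$, with distinct colors within each set.

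Assume $n\geqslant L|\mathcal S|$, and assign a block of $L$ coordinates of $x$ to each set. The other coordinates of $\varphi$, including the constant one, are called *free*, and $I_{\rm free}$ is the projection onto them.

Let $c_g\in\mathbb R^d$ be equal to the column of the color of $g$ on each block $S\ni g$, and to zero elsewhere. These vectors are orthogonal, with $\|c_g\|^2=\nu_g:=L\delta_g$. We define
$$y_g(\Sigma)=\frac{c_g^\top\Sigma c_g}{\nu_g^2},\qquad \Pi=I-I_{\rm free}-\sum_g\frac{c_gc_g^\top}{\nu_g},\qquad A(y)=I_{\rm free}+\sum_gy_gc_gc_g^\top.$$
Then $y(A(y))=y$ and ${\rm tr}[\Pi A(y)]=0$. The matrix $\Pi$ is an orthogonal projection, so the last equation defines a face of $\widehat{\mathcal K}$ (see [14] for such faces).

**Lemma 1.**

(a) *If $y$ is a convex combination of $\{0,1\}$-valued points of $P$, then $A(y)=\Sigma_p$ for some distribution $p$.*

(b) *If moreover all colors are distinct, all degrees are even, and $\nu_gy_g\leqslant\rho$ for all $g$, with $\rho>1$, then $D^{\rm OPT}(A(y))\leqslant\log\rho$.*

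(c) *Let $w(y)=\sum_g\beta_g\nu_gy_g$ for a probability vector $\beta$, and let $u$ be affine with $e^u\leqslant w$ on $P$. For each $\theta\in(0,1)$ there is $\Lambda$ such that*
$$D^{\rm SOS}(A)\geqslant u(y(A))-\Lambda\,{\rm tr}[\Pi A]-\theta\qquad\text{for all }A\in\widehat{\mathcal K}.$$
*Such a $\Lambda$ can be computed in polynomial time from the set system, $\theta$, and a bound on the slopes of $u$.*

*Proof.* (a) Draw a $\{0,1\}$-valued point $b\in P$ with mean $y$, and independent uniform signs $\sigma_g$. On the blocks, let $x=\sum_gb_g\sigma_gc_g$. Each block receives exactly one term, so all entries are $\pm1$. The free variables are independent and uniform.

(b) We construct a positive measure $\mu$ with moment matrix $I-A(y)/\rho$. Then $q=p/\rho+\mu$ satisfies $\Sigma_q=I$ and $p\leqslant\rho q$, which proves the claim.

Identify elements with their colors, and put $y_j=0$ for unused colors. Under $\mu$, block $S$ will equal $\sigma_SU_{j_S}$ for a color $j_S$ and a centered sign $\sigma_S$. The free variables are again independent and uniform. The measure has two parts.

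- For each $j$, with mass $\mu_j=1/L-y_j/\rho>0$, all blocks take color $j$. The signs of the $\delta_j$ blocks containing $j$ have pairwise correlation $-y_j/(\rho\mu_j)$, and the other signs are independent. The condition $L\delta_jy_j\leqslant\rho$ says that this correlation is at least $-1/(\delta_j-1)$. We therefore obtain it by mixing independent signs with a uniformly random balanced sign vector.
- With mass $(Y-1)/\rho$, where $Y=\sum_jy_j$, each block $S$ independently takes a color $j\notin S$ with probability $y_j/(Y-1)$, and an independent sign. This part is absent if $Y=1$.

The total mass is $1-1/\rho$. Let $e_{S,j}$ be the vector equal to $U_j$ on block $S$ and to zero elsewhere. In the moment matrix of $\mu$, the coefficient of $e_{S,j}e_{S',j}^\top$ is
$$\frac{1_{S=S'}}{L}-\frac{y_j}{\rho}\,1_{j\in S\cap S'},$$
and no term mixes two colors. We conclude with the identities $\sum_{S,j}e_{S,j}e_{S,j}^\top=L(I-I_{\rm free})$ and $c_j=\sum_{S\ni j}e_{S,j}$.

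(c) Fix $\Sigma\in\widehat{\mathcal K}$, and let $y=y(\Sigma)\geqslant0$ and $e={\rm tr}[\Pi\Sigma]$. Let $\xi$ be a random vector with second moment $\Sigma$. On the blocks, $\xi=\sum_g\alpha_gc_g+\Pi\xi$, with $\mathbb E\alpha_g^2=y_g$. On block $S$, the mean squared norm of $\xi$ is $L$, and that of $\sum_g\alpha_gc_g$ is $L\sum_{g\in S}y_g$. The triangle inequality gives
$$\Big|\sum_{g\in S}y_g-1\Big|\leqslant2\sqrt e+e.$$

We now use Hoffman's bound, in the following form [5]. Let $C$ be an integer matrix with $N$ columns and all minors at most $\Delta$ in absolute value. If $Cz\leqslant c'$ is feasible, then every solution of $Cz\leqslant c$ is within $\ell_\infty$-distance $N\Delta\|c-c'\|_\infty$ of one of its solutions. Here $\Delta\leqslant|G|!$.

Hence there is $y'\in P$ at which $u$ and $w$ differ from their values at $y$ by at most $\Theta(\sqrt e+e)$, for an explicit $\Theta$ of polynomial bit size. The function $\log(\cdot+\theta/2)$ is $(2/\theta)$-Lipschitz on $\mathbb R_+$. With $\Theta'=(1+2/\theta)\Theta$ and $\Lambda=\Theta'+\Theta'^2/(2\theta)$, we get
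$$u(y)-\log(w(y)+\theta/2)\leqslant\Theta'(\sqrt e+e)\leqslant\theta/2+\Lambda e.$$
Thus $v=u(y(\cdot))-\Lambda\,{\rm tr}[\Pi\,\cdot\,]-\theta/2$ and $s=w(y(\cdot))+\theta/2$ are feasible in Eq. (1). Finally $y_g(I)=1/\nu_g$, so that $s(I)=1+\theta/2$. ∎

### 4.2 General polytopes

The numbers $\nu_gy_g$ are eigenvalues of $A(y)$. Part (b) involves their maximum, while part (c) involves a weighted average. The next lemma makes the two agree.

**Lemma 2.** *Let $Q=\{z:Cz\leqslant c\}\subset[1,2]\times[0,2]^{N-1}$ have integer data. Let $M$ be a positive integer such that $Q_M=Q\cap M^{-1}\mathbb Z^N$ is not empty. For all $n$ larger than a polynomial in the bit size of $(C,c,M)$, we can compute in polynomial time a linear map $\zeta$, a matrix $\Pi$ and a number $\gamma>0$ such that:*

(a) *For each $z\in Q_M$, there is $A_z\in\widehat{\mathcal K}$ with $\zeta(A_z)=z$, ${\rm tr}[\Pi A_z]=0$ and $D^{\rm OPT}(A_z)\leqslant\log(\gamma z_1)$.*

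(b) *If $u$ is affine with $u(z)\leqslant\log z_1$ on $Q$, and $\theta\in(0,1)$, then on $\widehat{\mathcal K}$*
$$D^{\rm SOS}(A)\geqslant u(\zeta(A))+\log\gamma-\Lambda\,{\rm tr}[\Pi A]-\theta,$$
*with $\Lambda$ computable as in Lemma 1.*

*Proof.* **Binary encoding.** We write the entries of $Mz$ and of $M(c-Cz)$ in binary, which gives linear equations in bits. Choose $J$ with $M\leqslant2^J-1<2M$. We add *heavy* bits $b_{ji}$, for $0\leqslant j<J$ and $1\leqslant i\leqslant15$, with the equation
$$\sum_{j,i}2^jb_{ji}=6Mz_1.\tag{3}$$

**Reduction to exact covers.** Write each equation as an equality between two sums with non-negative coefficients. Compute both sums by binary addition, using relations of the form $b+b'+b''=b_{\rm sum}+2b_{\rm carry}$, and equate the results bit by bit. We obtain polynomially many linear relations, each on at most five bits, which linearly imply the original equations.

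For each relation, introduce one element $e_\sigma$ per binary solution $\sigma$. Add the set of all these elements. For each bit $b$ in the relation, also add the set $\{b\}\cup\{e_\sigma:\sigma_b=0\}$. On the resulting polytope $P$, the bits of each relation form a convex combination of its solutions. Every $y\in P$ therefore encodes a point $z(y)\in Q$ satisfying Eq. (3). Conversely, every binary solution of the original equations extends to a binary point of $P$.

Next, add sets $\{g,g'\}$, with $g$ heavy and $g'$ new, until all heavy bits have the same degree, at least five times any other degree. Finally, list every set twice. We use distinct colors, with $L\leqslant 2|G|$ a power of two. The heavy bits then have a common value $\nu_g=\nu$, and all other elements have $\nu_g\leqslant\nu/5$.

**Proof of (b).** Give the bit $b_{ji}$ the weight $\beta_{ji}=2^j/(15(2^J-1))$, and give the other elements weight zero. By Eq. (3), on $P$,
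$$w(y)=\gamma z_1(y),\qquad\text{with }\ \gamma=\frac{6M\nu}{15(2^J-1)}.$$
We apply Lemma 1(c) to $u(z(y))+\log\gamma$, and set $\zeta(\Sigma)=z(y(\Sigma))$.

**Proof of (a).** Fix $z\in Q_M$, and let $\tau=6Mz_1/(2^J-1)\in[3,12]$. For $0\leqslant j\leqslant J$, let $T_j$ be an unbiased random rounding of $(2^{J-j}-1)\tau$ to its floor or ceiling. Then $T_0=6Mz_1$ and $T_J=0$. The integers $t_j=T_j-2T_{j+1}$ have mean $\tau$, lie in $[0,15]$, and always satisfy $\sum_j2^jt_j=6Mz_1$.

For each $j$, set a uniformly random $t_j$-subset of the bits $b_{j1},\dots,b_{j15}$ to one. Together with the encoding of $z$, this extends to a random binary point of $P$. Its mean $y$ satisfies $\nu_gy_g=\nu\tau/15=\gamma z_1$ for heavy $g$. For the other elements, $\nu_gy_g\leqslant\nu/5\leqslant\gamma z_1$. We take $A_z=A(y)$ and apply Lemma 1(b) with $\rho=\gamma z_1$. ∎

### 4.3 Storing digits in the density ratio

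Let $K\geqslant2$, $m\geqslant k\geqslant 1$, and $[K]=\{0,\dots,K-1\}$. We call $h:[K]^m\to\mathbb R$ *normalized $k$-local* if $h(a)=\sum_{|T|=k}h_T(a_T)$ with $\sum_T\|h_T\|_\infty\leqslant1$. Set
$$\eta=\tfrac1{64}(64K)^{-2m}.$$
The next result shows that the relaxation maximizes such functions over all $K^m$ points exactly, at the scale $\eta$. The square in $\eta$ comes from the curvature of the logarithm, and is the source of the exponent $1/2$.

**Proposition 1.** *There is an absolute constant $c_0$ such that the following holds for $n\geqslant(mK)^{c_0k}$. There are matrices $A_a\in\widehat{\mathcal K}$ and numbers $d_a\geqslant D^{\rm OPT}(A_a)$, for $a\in[K]^m$, such that for each normalized $k$-local $h$ and each $\theta\in(0,1)$, some affine function $v_h$ satisfies*
$$v_h(A_a)-d_a=\eta\,h(a)\ \text{ for all }a,\qquad v_h-D^{\rm SOS}\leqslant\eta\max h+\theta\ \text{ on }\widehat{\mathcal K}.\tag{4}$$
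*For rational $h_T$ and $\theta$, the coefficients of $v_h$ can be computed in time polynomial in $n$, the input size, and the number of requested digits.*

*Proof.* Let $\lambda_i=(64K)^{i-m-1}$ for $1\leqslant i\leqslant m$. We define a polytope $Q$ with the following variables:

- probability vectors $\pi_i$ on $[K]$;
- for each $k$-subset $T$, a probability vector $\pi_T$ on $[K]^T$ with marginals $\pi_i$;
- numbers $\omega_i(b)$ and $w_1,\dots,w_m$ such that, with $w_0=1$,

$$\pi_i(b)\leqslant\omega_i(b)\leqslant\Big(1+\frac{\lambda_i}{32}\Big)\pi_i(b),\qquad\sum_b\omega_i(b)=w_{i-1},\qquad\sum_b(1+b\lambda_i)\,\omega_i(b)=w_i.$$

All variables lie in $[0,2]$, and $w_m\geqslant1$. We take $w_m$ as the first coordinate.

For $a\in[K]^m$, let $z_a$ be the point where all probability vectors are the Dirac masses given by $a$, where $w_i=\prod_{j\leqslant i}(1+a_j\lambda_j)$, and where $\omega_i=w_{i-1}\pi_i$. It belongs to $Q$ because $w_{i-1}\leqslant e^{\lambda_i/64}\leqslant1+\lambda_i/32$. Its coordinates have the common denominator $M=(64K)^{m^2}$. The linear function
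$$u_0(z)=\sum_i\sum_b\pi_i(b)\log(1+b\lambda_i)$$
is equal to $\log w_m$ at every $z_a$.

Now take any $z\in Q$. Let $b,b'$ be independent with law $\pi_i$, mean $\bar b$ and variance $V_i$. Since they are integers,
$$\mathbb E|b-\bar b|\leqslant\mathbb E|b-b'|\leqslant2V_i,\qquad1-\max_b\pi_i(b)\leqslant\mathbb P(b\ne b')\leqslant2V_i.\tag{5}$$
The second derivative of the logarithm is at most $-1/4$ on $[1,2]$, so that
$$\mathbb E\log(1+b\lambda_i)\leqslant\log(1+\bar b\lambda_i)-\lambda_i^2V_i/8.$$
On the other hand, by Eq. (5),
$$\Big|\frac{w_i}{w_{i-1}}-(1+\bar b\lambda_i)\Big|=\frac{\lambda_i}{w_{i-1}}\Big|\sum_b(b-\bar b)\big(\omega_i(b)-\pi_i(b)\big)\Big|\leqslant\frac{\lambda_i^2V_i}{16}.$$
The logarithm is $1$-Lipschitz on $[1,\infty)$. Summing over $i$, and using $\lambda_i^2\geqslant\lambda_1^2=64\eta$, we get
$$\log w_m-u_0(z)\geqslant4\eta\sum_iV_i.$$

Let $\bar h(z)=\sum_T\mathbb E_{\pi_T}h_T$. We compare it with the value of $h$ at the most likely digits. Eq. (5) and a union bound give $\bar h(z)\leqslant\max h+4\sum_iV_i$. Therefore $u_0+\eta(\bar h-\max h)\leqslant\log w_m$ on $Q$.

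We apply Lemma 2 to this affine function, and take
$$A_a=A_{z_a},\qquad d_a=\log(\gamma w_m(z_a)),\qquad v_h=(u_0+\eta\bar h)\circ\zeta+\log\gamma-\Lambda\,{\rm tr}[\Pi\,\cdot\,].$$
Computing $v_h$ does not require $\max h$, since $\Lambda$ depends on the function only through its slopes. ∎

## 5 Lower bound on the size of semidefinite programs

**Theorem 2.** *For each $\kappa\geqslant1$, there are $c>0$ and an integer $m$ such that, whenever $n^{-\kappa}\leqslant\varepsilon\leqslant1/2$, every $\varepsilon$-substitute has size at least*
$$c\,\frac{\varepsilon^{-1/2}}{\log^m(1/\varepsilon)}.$$

Since $\kappa$ is arbitrary, no family of substitutes has size ${\rm poly}(n)\,\varepsilon^{-1/2+\delta}$ with $\delta>0$. The constant $c$ comes from a compactness argument and is not explicit.

The *PSD rank* of a matrix $(M_{a\sigma})$ is the least $r$ such that $M_{a\sigma}={\rm tr}[X_aY_\sigma]$ with PSD matrices of order $r$. We use it through two facts.

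The first is the factorization theorem of [9]. If $\mathcal E$ is an affine image of $\{z:\mathcal L(z)\succcurlyeq0\}$ with $\mathcal L$ of order $R$, then the values, at points of $\mathcal E$, of affine functions non-negative on $\mathcal E$ form a matrix of PSD rank at most $R+1$. Indeed, after restricting $z$ to the affine hull of the feasible set and removing the common kernel, Slater's condition holds. Each such function then equals ${\rm tr}[Y\mathcal L(z)]+\beta$, with $Y\succcurlyeq0$ and $\beta\geqslant0$.

The second is the following lemma, proved in Appendix B.

**Lemma 3.** *For each $m\geqslant4$, there are $\tau_0,c_1>0$ with the following property. For every $K\geqslant2$, there is a finite family of non-negative normalized $4$-local functions $h_\sigma$ on $[K]^m$ such that, for all $\tau\in[0,\tau_0]$, the matrix $(h_\sigma(a)+\tau)$ has PSD rank at least $c_1(K/\log K)^m$.*

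*Proof of Theorem 2.* Fix $m\geqslant\max\{4,4c_0\kappa\}$. By decreasing $c$, we may assume that $\varepsilon$ is small. Let $K$ be the largest integer such that $3\varepsilon/\eta\leqslant\tau_0$, so that $K^m$ is of order $\varepsilon^{-1/2}$. Then $(mK)^{4c_0}=O(\varepsilon^{-1/(2\kappa)})$, which is less than $\varepsilon^{-1/\kappa}\leqslant n$. Thus Proposition 1 applies, with $k=4$ and $\theta=\varepsilon$.

Consider an $\varepsilon$-substitute of size $R$. With one more scalar inequality, we make its set $\mathcal E$ stable under increasing $t$. It then contains all the points $(A_a,d_a+\varepsilon)$. Since $\max(-h_\sigma)\leqslant0$, Eq. (4) shows that
$$(A,t)\mapsto t-v_{-h_\sigma}(A)+2\varepsilon$$
is non-negative on $\mathcal E$. Its value at $(A_a,d_a+\varepsilon)$ is $\eta h_\sigma(a)+3\varepsilon$. The two facts give $R+2\geqslant c_1(K/\log K)^m$. ∎

## 6 Lower bounds on running time

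SETH [11] states that for each $\delta>0$ there is $k$ such that $k$-SAT on $N$ variables cannot be solved in time $2^{(1-\delta)N}{\rm poly}(N)$.

**Theorem 3.** *Given $H$ and $\varepsilon$, rational and written in binary, consider the problem of finding any number in $[C^{\rm OPT}(H)-\varepsilon,\ C^{\rm SOS}(H)+\varepsilon]$.*

(a) *This problem is NP-hard. Computing $D^{\rm SOS}(A)$ within $\varepsilon$, for rational $A\in\widehat{\mathcal K}$, is also NP-hard, under Turing reductions.*

(b) *Under SETH, the problem cannot be solved in time ${\rm poly}(\langle H\rangle)\,\varepsilon^{-1/2+\delta}$ for any $\delta\in(0,1/2)$.*

*Proof.* Take a $k$-CNF formula with $N$ variables and $N'=O(N^k)$ distinct clauses. Fix an integer $b$, and group the variables into $m=\lceil N/b\rceil$ digits in base $K=2^b$. Let $-h(a)$ be the fraction of clauses violated by $a$. Then $h$ is normalized $k$-local. Its maximum is $0$ if the formula is satisfiable, and at most $-1/N'$ otherwise.

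We apply Proposition 1 with $\theta=\varepsilon=\eta/(6N')$ and $n={\rm poly}(N)$, and write $v_h={\rm tr}[H\,\cdot\,]$. Eq. (4) gives
$$\eta\max h\leqslant C^{\rm OPT}(H)\leqslant C^{\rm SOS}(H)\leqslant\eta\max h+\varepsilon.$$
Rounding the entries of $H$ within $\varepsilon/d^2$ changes both conjugates by at most $\varepsilon$, and gives $\langle H\rangle={\rm poly}(N)$. Any valid answer is then at least $-2\varepsilon$ if the formula is satisfiable, and at most $-3\varepsilon$ otherwise. With $k=3$ and $b=1$, this proves NP-hardness.

Moreover, $\varepsilon^{-1/2}\leqslant2^{(1+6/b)N}{\rm poly}(N)$. For $b\geqslant6/\delta$, we have $(1-2\delta)(1+6/b)\leqslant1-\delta$. An algorithm as in (b) would thus solve $k$-SAT in time $2^{(1-\delta)N}{\rm poly}(N)$ for every $k$.

Finally, consider $\{(A,t):A\in\widehat{\mathcal K},\ D^{\rm SOS}(A)\leqslant t\leqslant d+2\}$, with the entries of $A$ above the diagonal as coordinates. This is a convex body with known inner and outer balls. An algorithm for $D^{\rm SOS}$ gives a weak membership oracle for it. For such bodies, weak linear optimization reduces in polynomial time to weak membership [10, Section 4.3], so we could compute $C^{\rm SOS}$. ∎

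## 7 Comparison with quantum relaxations

Given these costs, it is natural to use $D^{\rm QT}$ instead, and the experiments of [1] found it close to $D^{\rm SOS}$. We now show that this closeness fails in general.

Let $\psi:\{-1,1\}^n\to\mathbb R^{d'}$ have unit norm and linearly independent components, and let $\mathcal V'$ be the span of the matrices $\psi(x)\psi(x)^\top$. For $A'\succcurlyeq0$ and $B'\succ0$ in $\mathcal V'$ with unit trace, the quantum bound of [1, Section 7] is
$$D^{\rm QT}(A'\|B')=\sup_V\ {\rm tr}\big[VB'^{1/2}(X\log X)B'^{1/2}\big],\qquad X=B'^{-1/2}A'B'^{-1/2},\tag{6}$$
where $V\succcurlyeq0$ satisfies $\psi(x)^\top V\psi(x)=1$ for all $x$. For $\psi=\varphi/\sqrt d$, these matrices $V$ are diagonal, and in our normalization we get
$$D^{\rm QT}(A)=\max_i\,(A\log A)_{ii}.$$

We can also use a hierarchy, as proposed in [1, Section 6] for the SOS bound. Assume that $\varphi\varphi^\top=\mathcal R(\psi\psi^\top)$ for a linear map $\mathcal R$. Let $D^{\rm QT}_\psi(A)$ be the infimum of $D^{\rm QT}(A'\|B')$ over all such pairs with $\mathcal R(A')=A$ and $\mathcal R(B')=I$.

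**Theorem 4.**

(a) *For all large $n$, there is a distribution $p$ on $\{-1,1\}^n$ such that*
$$D^{\rm QT}(\Sigma_p)\leqslant1+\log8\qquad\text{and}\qquad D^{\rm SOS}(\Sigma_p)\geqslant\log n-2\log\log n-O(1).$$

(b) *Fix $\kappa\geqslant1$. If $D^{\rm QT}_\psi\geqslant D^{\rm SOS}-n^{-\kappa}$ on $\widehat{\mathcal K}$, then $d'\geqslant n^{\kappa/2-o(1)}$. In particular, $D_\psi^{\rm QT}\geqslant D^{\rm SOS}$ requires more than polynomially many features.*

Since $D^{\rm SOS}\leqslant\log(n+1)$, the gap in (a) is asymptotically the largest possible. Part (b) follows from Theorem 2, and is proved in Appendix C.

*Proof of (a).* Let $k=\lceil\log n\rceil$. We take elements $g_1,\dots,g_k$ and $t_i,\bar t_i$ for $0\leqslant i\leqslant k$, with the sets
$$\{\bar t_0\},\qquad\{t_k\},\qquad\{t_i,\bar t_i\}\ \ (0\leqslant i\leqslant k),\qquad\{t_{i-1},g_i,\bar t_i\}\ \ (1\leqslant i\leqslant k).$$
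They force $\sum_iy_{g_i}=1$ on $P$, and there is one binary point for each choice of $g_i$. We add sets $\{g_i,g'\}$, with $g'$ new, until each $g_i$ has degree $\Delta$. With one color for each type $g,t,\bar t,g'$, we can take $L=4$. This uses $4(k\Delta+k+3)$ coordinates, so we can choose $\Delta$ of order $n/k$.

Let $y$ be the average of the $k$ binary points. By Lemma 1(a), $A=A(y)$ is a moment matrix. With $\beta$ uniform on the $g_i$, the function $w$ is equal to $4\Delta/k$ on all of $P$. Lemma 1(c) with $\theta\to0$ gives $D^{\rm SOS}(A)\geqslant\log(4\Delta/k)$.

For a coordinate $j$ in block $S$, we have
$$(A\log A)_{jj}=\sum_{g\in S}y_g\log(\nu_gy_g).$$
The set $S$ contains at most one $g_i$, which contributes at most $(\log n)/k\leqslant1$. All its other elements have $\nu_g\leqslant8$, and contribute at most $\log 8$ in total. For a free coordinate, the diagonal entry is zero. ∎

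## 8 Conclusion

We have determined the exponent of $1/\varepsilon$ in the cost of the basic SOS relaxation of relative entropy on the hypercube. The results are summarized below, with logarithmic factors omitted in the first two rows.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| SDP size, for $\varepsilon\geqslant n^{-\kappa}$ | $n\,\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Time for $C^{\rm SOS}$ | ${\rm poly}(\langle H\rangle)\,\varepsilon^{-1/2}$ | no smaller exponent, under SETH |
| Largest value of $D^{\rm SOS}-D^{\rm QT}$ | $\log(n+1)$ | $\log n-2\log\log n-O(1)$ |

Our proofs leave several questions open. (a) The hard instances lie on the boundary of $\widehat{\mathcal K}$ and use very large couplings, so the cost may be lower for weakly coupled models. (b) Bounds that fix higher moments of the reference measure, such as the hierarchies of [3], need not lie below our $D^{\rm OPT}$, and are not covered. (c) The agreement between parts (b) and (c) of Lemma 1 relies on the logarithm, and we have not treated other $f$-divergences.

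## Appendix A: A quartic whose square decompositions need all variables

For a finite set $\Omega$, let $\mathcal W$ be the span of the real functions on $\Omega^m$ that depend on at most $m-1$ of their arguments.

**Lemma 4.** *For each $m\geqslant4$, there are a finite set $\Omega$ and a function $\Phi\geqslant0$ on $\Omega^m$ which is a sum of functions of four arguments, but is not a sum of squares of elements of $\mathcal W$.*

We use the form given by the Cauchy–Schwarz inequality over the quaternions $\mathbb H$:
$$F(u,v)=|u|^2|v|^2-|\bar u_1v_1+\bar u_2v_2|^2\geqslant0,\qquad(u,v)\in\mathbb H^2\times\mathbb H^2=\mathbb R^{16}.$$
This form is known not to be a sum of squares of polynomials [7]. The use of translates of such forms against semidefinite representations goes back to Scheiderer [18].

**Step 1: zeros of $F$.** The form vanishes at all points $(u,u\lambda)$ with $\lambda\in\mathbb H$. We claim that no non-zero polynomial of degree at most two does.

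By scaling the two components separately, it suffices to consider bihomogeneous polynomials. The only non-trivial case is a real bilinear form $\langle u,Tv\rangle$. Let $R_\lambda$ denote right multiplication by $\lambda$. Then $TR_\lambda$ is skew-symmetric for $\lambda=1,\mathbf i,\mathbf j,\mathbf k$. Since $R_{\mathbf i},R_{\mathbf j},R_{\mathbf k}$ are skew-symmetric, $T$ anticommutes with all three. It thus anticommutes with their product, which is $\pm I$, and $T=0$.

**Step 2: an invariant decomposition.** Let $E=\mathbb Q^{16}$ and $\Phi(z)=F(z_1+\dots+z_m)$ on $E^m$. This is a quartic polynomial, hence a sum of functions of four arguments. Suppose, for a contradiction, that its restriction to $\Omega^m$ is a sum of squares from $\mathcal W$ for every finite $\Omega\subset E$.

Each such decomposition gives a PSD kernel with diagonal $\Phi$. In its first argument, the kernel has zero alternating sum over every box $\prod_i\{z_i,z_i'\}$. Its entries are bounded by $\sqrt{\Phi(z)\Phi(z')}$, so a diagonal extraction gives a kernel with the same properties on $E^m$.

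The set of these kernels is convex and compact for pointwise convergence. It is preserved by translations from the abelian group $E_0=\{t\in E^m:\sum_it_i=0\}$. By the Markov–Kakutani theorem, it contains an invariant kernel. We write this kernel as $\langle g(z),g(z')\rangle$, where the $g(z)$ span a separable complex Hilbert space. Then $g(z+t)=U_tg(z)$ for a unitary representation $U$ of $E_0$.

By the spectral theorem, we may take this space to be $L^2$ of a measure space, with each $U_t$ a multiplication operator. As $E$ is countable, evaluation at almost every point of that space gives a *scalar* function $g$ on $E^m$ and a character $\chi$ of $E_0$ with the following properties, where $\gamma(s)=g(0,\dots,0,s)$:

1. The function $g$ has zero alternating sums on boxes, and $g(z+t)=\chi(t)g(z)$ for $t\in E_0$.
2. We have $\gamma(s)=0$ whenever $F(s)=0$.
3. For each $s\in E$, we have $\gamma(ls)=o(l^3)$ as the integer $l$ tends to infinity.

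The last property holds because the integral of $\sum_{l\geqslant1}l^{-6}|\gamma(ls)|^2$ is $F(s)\sum_ll^{-2}<\infty$. We will show that these properties force $\gamma=0$. Integrating $|\gamma|^2$ then gives $F=0$, which is false.

**Step 3: exponential polynomials.** For $t\in E$, let $\chi_i(t)$ be the value of $\chi$ at the element that adds $t$ in position $i$ and subtracts $t$ in position $m$. Let $\mathsf T_t$ denote translation by $t$. Property 1 gives
$$\prod_{i=1}^m\big(\chi_i(t_i)\mathsf T_{t_i}-1\big)\,\gamma=0\qquad\text{for all }t_1,\dots,t_m\in E.$$
For each $i$, the operators $\chi_i(t)\mathsf T_t-1$ generate a maximal ideal of the group algebra $\mathbb C[E]$. The product of these ideals annihilates $\gamma$. By the Chinese remainder theorem, $\gamma=\sum_j\xi_jP_j$, where the $\xi_j$ are the distinct characters among the $\bar\chi_i$, and all differences of order $m$ of each $P_j$ vanish. Each $P_j$ is thus a polynomial on every lattice $\frac1N\mathbb Z^{16}$, and hence on $E$.

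For $i\ne j$, the set of $s$ such that $\xi_i=\xi_j$ on $\mathbb Qs$ is a proper subspace of $E$. Let $\ell_{ij}$ be a non-zero linear form vanishing on it, and let $\ell$ be the product of all these forms. If $\ell(s)\ne0$, then the numbers $\xi_j(s/N)$ are distinct for a sufficiently divisible integer $N$, and
$$\gamma(ls/N)=\sum_j\xi_j(s/N)^l\,P_j(ls/N).$$
Suppose that the polynomials $l\mapsto P_j(ls/N)$ are not all zero, and let $e$ be their largest degree. The Cesàro mean of $|\gamma(ls/N)|^2/l^{2e}$ then has a positive limit, namely the sum of the squared moduli of their coefficients of degree $e$. Property 3 gives $e\leqslant2$, and property 2 gives $F(s)\neq0$.

This holds for all $s$ with $\ell(s)\ne0$. Hence each $P_j$ has degree at most two, and $\ell P_j$ vanishes at all rational points $(u,u\lambda)$. A product of non-zero polynomials in $(u,\lambda)$ is non-zero. By Step 1, applied to each $\ell_{ij}$ and to $P_j$, we get $P_j=0$. ∎

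## Appendix B: Proof of Lemma 3

We follow the scheme of [15]: we replace one factor by the square of a low-degree matrix function, and then reduce its degree by restriction.

Take $\Omega$ and $\Phi$ from Lemma 4. We scale $\Phi$ so that the sup-norms of its four-argument terms sum to at most one. The cone of sums of squares from $\mathcal W$ is closed. By separation, there are $\mu:\Omega^m\to[-1,1]$ and $\alpha\in(0,1/8]$ such that, for the uniform distribution,
$$\mathbb E[\mu\Phi]=-8\alpha,\qquad\mathbb E[\mu g^2]\geqslant0\ \text{ for all }g\in\mathcal W.\tag{7}$$

Let $\sigma=(\sigma_1,\dots,\sigma_m)$ range over all tuples of tables $\sigma_i:[K]\to\Omega$. We write $\sigma(a)=(\sigma_1(a_1),\dots,\sigma_m(a_m))$, and define
$$h_\sigma(a)=\Phi(\sigma(a)),\qquad\tau_0=4\alpha.$$
Below, $a$ and $\sigma$ are independent and uniform, norms are Frobenius norms, and constants depend only on $m$.

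**Normalization.** Suppose that $h_\sigma(a)+\tau={\rm tr}[X_aY_\sigma]$, with PSD matrices of minimal order $r$. By minimality, $\mathbb E_aX_a$ is invertible, and after a congruence it equals $I$. Then ${\rm tr}\,Y_\sigma\leqslant2$. By Markov's inequality, the set $\mathcal A=\{a:{\rm tr}\,X_a\leqslant2r\}$ has probability at least $1/2$. Let
$$W_\sigma=\mathbb E_a\big[1_{\mathcal A}(a)\,\mu(\sigma(a))\,X_a\big],\qquad\text{so that }-I\preccurlyeq W_\sigma\preccurlyeq I.$$
For each $a$, the point $\sigma(a)$ is uniform on $\Omega^m$. Eq. (7) thus gives $\mathbb E\,{\rm tr}[W_\sigma Y_\sigma]\leqslant-2\alpha$, and so
$$\mathbb E\max\{0,-\lambda_{\min}(W_\sigma)\}\geqslant\alpha.$$

**A low-degree square.** Let $s_j=\mathbb E\,{\rm tr}[(I-W_\sigma)^j]$. We have $s_0=r$, and $s_j\geqslant(1+\alpha)^j-1$ by Jensen's inequality. There is therefore an integer $1\leqslant l=O(\log2r)$ such that $s_{2l}\geqslant r(1+\alpha/2)^{2l}$. The sequence $(s_j)$ is log-convex, so $s_{2l+1}\geqslant(1+\alpha/2)s_{2l}$. With $Z=(I-W_\sigma)^l$, this reads
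$$\mathbb E_{a,\sigma}\big[1_{\mathcal A}(a)\,\mu(\sigma(a))\,\|X_a^{1/2}Z\|^2\big]=s_{2l}-s_{2l+1}\leqslant-\frac\alpha2\,s_{2l}.\tag{8}$$

**Degree reduction.** Let $Z=\sum_SZ^{(S)}$ be the orthogonal (Efron–Stein) decomposition with respect to the $mK$ independent entries of $\sigma$. The matrix $W_\sigma$ is a sum of terms that each involve one entry of each table. Hence $Z^{(S)}=0$ unless $S$ has at most $l$ entries in each table.

Let $Z_a$ be the sum of the $Z^{(S)}$ over the sets $S$ containing all $m$ entries $(i,a_i)$. By orthogonality,
$$\mathbb E_{a,\sigma}\|Z_a\|^2\leqslant(l/K)^m\,s_{2l}.$$
With $\beta=2r(l/K)^m$, we obtain
$$\mathbb E\big[1_{\mathcal A}(a)\|X_a^{1/2}Z_a\|^2\big]\leqslant\beta s_{2l},\qquad\mathbb E\|X_a^{1/2}Z\|^2=s_{2l}.$$

Now fix $a$, and fix all entries of $\sigma$ other than those in $\sigma(a)$. Each coefficient of $X_a^{1/2}(Z-Z_a)$ is then an element of $\mathcal W$. By Eq. (7), the left side of Eq. (8) becomes non-negative when $Z$ is replaced by $Z-Z_a$. By the Cauchy–Schwarz inequality, this replacement changes it by at most $(2\sqrt\beta+\beta)s_{2l}$.

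Hence $2\sqrt\beta+\beta\geqslant\alpha/2$, and $r\log^m(2r)$ is at least a constant times $K^m$. Either $r\geqslant K^m$ or $\log(2r)=O(\log K)$, and the lemma follows in both cases. ∎

## Appendix C: Proof of Theorem 4(b)

We approximate $D_\psi^{\rm QT}$ by repeated matrix geometric means, as in [6]. Let $\varepsilon=n^{-\kappa}$ with $n$ large, and $\vartheta=2^{-j}$ for an integer $j\geqslant1$ chosen below.

For $A\in\widehat{\mathcal K}$, let $\widetilde D(A)$ be the infimum of ${\rm tr}\,T$ over $A',B',T\in\mathcal V'$ and symmetric $Z_1,\dots,Z_j$ such that $\mathcal R(A')=A$, $\mathcal R(B')=I$ and, with $Z_0=B'$,
$$\begin{pmatrix}Z_{i-1}&Z_i\\Z_i&A'\end{pmatrix}\succcurlyeq0\quad(1\leqslant i\leqslant j),\qquad T\succcurlyeq\frac{A'-Z_j}{\vartheta}.$$
The image $\mathcal R(\mathcal V')$ has dimension $1+d(d-1)/2$, so $d'\geqslant d$. This SDP therefore has size $O(jd')$.

**Validity.** Given $p$ and $q$ with $\Sigma_p=A$ and $\Sigma_q=I$, let $A'$ and $B'$ be their moment matrices for $\psi$. Take
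$$Z_i=\sum_xp(x)^{1-2^{-i}}q(x)^{2^{-i}}\psi(x)\psi(x)^\top,\qquad T=(A'-Z_j)/\vartheta.$$
This point is feasible. Since $(1-t^\vartheta)/\vartheta\leqslant-\log t$, we have ${\rm tr}\,T\leqslant D(p\|q)$. Thus $\widetilde D\leqslant D^{\rm OPT}$.

**Accuracy.** Take any feasible point. With $x_0=1$, the function $1-d^{-2}(1+\sum_{i<i'}A_{ii'}x_ix_{i'})$ is positive. As a density with respect to the uniform distribution, it has moment matrix $I-A/d^2$. Let $N'\succ0$ be its moment matrix for $\psi$, and set
$$B''=(1-\varepsilon)B'+\varepsilon\big(A'/d^2+N'\big).$$
Then $B''\succ0$ and $\mathcal R(B'')=I$. The matrix $X=B''^{-1/2}A'B''^{-1/2}$ has its spectrum in $[0,d^2/\varepsilon]$.

The geometric mean of two PSD matrices is monotone, commutes with congruences, and is the largest symmetric off-diagonal block that keeps the block matrix PSD [4, Chapter 4]. Starting from $B'\preccurlyeq B''/(1-\varepsilon)$, we get by induction
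$$Z_j\preccurlyeq(1-\varepsilon)^{-\vartheta}B''^{1/2}X^{1-\vartheta}B''^{1/2}.$$
Hence $T\succcurlyeq B''^{1/2}\ell(X)B''^{1/2}$, where $\ell(t)=t(1-e^{-\vartheta u})/\vartheta$ and $u=\log((1-\varepsilon)t)$.

By Taylor's formula, $tu-\ell(t)\leqslant\frac\vartheta2\,tu^2\max\{1,e^{-u/2}\}$. On $[0,d^2/\varepsilon]$, this is at most $\varepsilon$ for some $j=O(\log n)$. On that interval we then have
$$\ell(t)\geqslant t\log t-2\varepsilon t-\varepsilon.$$
Every $V$ allowed in Eq. (6) satisfies ${\rm tr}[V\,\cdot\,]={\rm tr}$ on $\mathcal V'$. Taking traces against $V$ gives ${\rm tr}\,T\geqslant D^{\rm QT}(A'\|B'')-3\varepsilon$.

Under the assumption of the theorem, $\widetilde D$ is therefore a $4\varepsilon$-substitute of size $O(d'\log n)$. Theorem 2 gives $d'\geqslant n^{\kappa/2-o(1)}$. ∎
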